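# On the stability of solutions to nonconvex variational problems with definable integrands: Lipschitz estimates and differentiability at almost every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the solutions of a nonconvex variational problem with finitely many integral constraints depend on the right-hand side and on finitely many further parameters. The data are integrably bounded and merely measurable in time. In the remaining variables they are semialgebraic of bounded complexity or, more generally, belong to a definable family. With no nondegeneracy or second-order condition, we construct a selection of exact minimizers that is Lipschitz in $L^1$ at almost every parameter, and weak\* differentiable almost everywhere. The parameters at which its Lipschitz modulus exceeds $\lambda$ form a set of measure $O(1/\lambda)$, with a constant that involves the time dependence only through an integral bound. The same estimate holds for the whole solution mapping at the parameters where the solution is unique. The rate $1/\lambda$ is optimal. For integrands that are only assumed real analytic in the control, any prescribed modulus of continuity can fail on a set of right-hand sides of positive measure.

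**Key words.** Nonconvex variational problems, Lyapunov theorem, Hamiltonian, sensitivity analysis, bang-bang controls, o-minimal structures, packing inequalities.

## 1 Introduction and statement of the problem

Let $Q=Q'\times Q''\subseteq\mathbb R^m\times\mathbb R^l$ be a closed cube, where $m\ge1$ and $l\ge0$, and put $d\doteq m+l$. To each parameter $u=(a,c)\in Q$ we associate the problem $(P(u))$:

$$\psi(u)\doteq\inf\Big\{\int_0^1 f_0(t,c,z(t))\,dt:\ z\in K(u)\Big\},\tag{1.1}$$

where

$$K(u)\doteq\Big\{z\in\mathcal Z:\ \int_0^1 g_0(t,c,z(t))\,dt\in -W+a\Big\}.\tag{1.2}$$

The set $W\subseteq\mathbb R^m$ is nonempty, closed and convex, and $\mathcal Z$ consists of all $z\in L^1([0,1],\mathbb R^n)$ with $z(t)\in Z(t)$ a.e. We denote the two integrals by $f(c,z)$ and $g(c,z)$, and the set of solutions by $S(u)$. We put $D\doteq\{u\in Q:K(u)\ne\emptyset\}$. To choose among several solutions we allow a secondary cost $h(z)\doteq\int_0^1h_0(t,z(t))\,dt$, which may be zero.

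The word *definable* refers to a fixed o-minimal structure on the real field, and may be read throughout as *semialgebraic*. Our assumptions are the following.

- **(H1)** The set $W$ is definable. There are definable functions $\hat f,\hat g,\hat h$, a definable set-valued mapping $\hat Z$, and a measurable map $\gamma:[0,1]\to\mathbb R^k$ such that
$$f_0(t,c,z)=\hat f(\gamma(t),c,z),\qquad g_0(t,c,z)=\hat g(\gamma(t),c,z),$$
$$h_0(t,z)=\hat h(\gamma(t),z),\qquad Z(t)=\hat Z(\gamma(t)).$$

- **(H2)** For a.e. $t$, the set $Z(t)$ is nonempty and compact. On $Q''\times Z(t)$, the function $g_0(t,\cdot,\cdot)$ is continuous, $f_0(t,\cdot,\cdot)$ and $h_0(t,\cdot)$ are lower semicontinuous, $f_0$ is continuous in $c$, and
$$|z|+|g_0(t,c,z)|\le\kappa(t),\qquad |f_0(t,c,z)|+|h_0(t,z)|\le\beta(t),$$
where $\kappa$ and $\beta$ are integrable.

We call $(\hat f,\hat g,\hat h,\hat Z,W)$ the *format* of the problem, and we set

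$$M\doteq\int_0^1\kappa(t)\,dt+\operatorname{diam}Q.$$

Assumption (H1) covers polynomial integrands of a given degree with arbitrary measurable coefficients. The control sets may be, for instance, finite sets or polytopes with a bounded number of points or vertices. In the structure $\mathbb R_{\exp}$ one may also use logarithms, exponentials and real powers.

Problems of this kind go back to Aumann and Perles [1]. For $l=0$, Flores-Bazán, Jourani and Mastroeni [11] proved that $\psi$ is convex, described its subdifferential through the Hamiltonian, and characterized the Lipschitz-like behaviour of the feasible mapping $K$. Sagara [17] treats constraints in Banach spaces. These results describe how the optimal value and the feasible set respond to a perturbation. We ask how the solutions respond.

The available Lipschitz, Hölder and differentiability results for bang-bang solutions assume that the reference solution is nondegenerate. One requires that the switching function have zeros of controlled order, or that a growth condition hold in $L^1$; see [10, 16, 4]. Those works admit more general perturbations than ours, and qualitative stability under generic perturbations of the cost is studied in [6]. Under (H1) and (H2), however, quadratic growth can fail for almost every right-hand side (Example 7.4).

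In finite dimensions, generic stability of semialgebraic problems is known [2, 8]. It rests on the definability of the solution mapping, which is lost when one integrates along an arbitrary measurable $\gamma$. Approximating $\gamma$ by step functions does not restore it in a useful way, because the constants depend on the approximation. Already for linear programs, the Lipschitz constants of [13, 14] can be arbitrarily large for normalized data.

Our main result is that, under (H1) and (H2), there are solutions $z_u\in S(u)$, $u\in D$, such that

$$\Big|\Big\{u\in D:\ \sup_{v\in D\setminus\{u\}}\frac{\|z_v-z_u\|_1}{|v-u|}>\lambda\Big\}\Big|\le\frac{C\,M^d}{\lambda}\qquad\forall\lambda>0,\tag{1.3}$$

where **$C$ depends only on the format**. Among the parameters $u$ with a unique solution, the estimate remains true when the supremum runs over all solutions of $(P(v))$. To our knowledge, (1.3) is new even for linear programs with $m$ equality constraints and bounded variables. In that case $C$ depends on $m$ alone.

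The proof uses the Hamiltonian twice. Its maximizers form a definable family with $d$ parameters, and such a family contains few well separated points. Its convexity in the multiplier gives, after a regularization, a continuous parametrization of the solutions by $u$. A large oscillation over a small ball then produces a long chain of separated points, so large oscillations must be rare.

Section 2 collects preliminary facts, and Section 3 proves the packing inequality just described. The selection is constructed in Section 4. In Section 5 we derive (1.3), its set-valued version and differentiability. Section 6 treats a class of unbounded problems with slow growth. Section 7 gives applications and shows that (H1) cannot be replaced by analyticity in $z$.

## 2 Notation and preliminary facts

We write $B(u,r)$ for a closed Euclidean ball, $\mathbb B$ for the closed unit ball, $|E|$ for outer Lebesgue measure, and $\chi_E$ for the characteristic function of $E$. The support function of $W$, its normal cone at $w$ and the projection onto $W$ are denoted by $\iota_W^*$, $N_W(w)$ and $\pi_W$.

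We need Lyapunov's theorem only in the following form: for each $\phi\in L^1([0,1],\mathbb R^N)$ there is a measurable set $A$ with $\int_A\phi=\frac12\int_0^1\phi$.

A family of sets or functions is *definable* if it is definable jointly in the index and the variable. We use the following standard facts, with the convention $\dim\emptyset=-\infty$.

**Theorem 2.1.** ([7, Chapters 3, 4 and 6])

(a) *Definable sets and maps are Borel. A definable set-valued mapping has a definable selection on its domain.*

(b) *The members of a definable family have a uniformly bounded number of connected components, and these components are path connected. A definable set of dimension zero is finite.*

(c) *If $A\neq\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$.*

(d) *The members of dimension at most $e$ of a definable family form a definable family. If $\sigma:\Gamma\to\mathbb R$ is definable and $\dim\Gamma\le e$, then $\dim\sigma^{-1}(\lambda)\le e-1$ for all but finitely many $\lambda$.*

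For a map $\varphi$ from $Q$ into a normed space, set

$$\operatorname{osc}(\varphi;u,r)\doteq\operatorname{diam}\varphi(Q\cap B(u,r)),\qquad L_\varphi(u)\doteq\sup_{v\in Q\setminus\{u\}}\frac{\|\varphi(v)-\varphi(u)\|}{|v-u|}.$$

We say that $\varphi$ is *Lipschitz at $u$* if $L_\varphi(u)<+\infty$. The *variation* of $\varphi$ is

$$V(\varphi)\doteq\sup\sum_i r_i^{\,d-1}\operatorname{osc}(\varphi;u_i,r_i).\tag{2.1}$$

The supremum is taken over finite families with $u_i\in Q$ and $0<r_i\le\operatorname{diam}Q$ for which the balls $B(u_i,2r_i)$ are pairwise disjoint.

**Lemma 2.2.** *There is $C_d$, depending only on $d$, such that the following hold.*

(a) *$|\{L_\varphi>\lambda\}|\le C_dV(\varphi)/\lambda$ for all $\lambda>0$.*

(b) *For $0<r\le\frac12\operatorname{diam}Q$, the upper integral of $\operatorname{osc}(\varphi;\cdot,r)$ over $Q$ is at most $C_dV(\varphi)\,r$.*

(c) *$V$ is lower semicontinuous for pointwise convergence.*

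*Proof.* (a): If $L_\varphi(u)>\lambda$, then $\operatorname{osc}(\varphi;u,r)>\lambda r$ for some $r\le\operatorname{diam}Q$. Vitali's covering lemma gives countably many such pairs $(u_i,r_i)$ for which the balls $B(u_i,2r_i)$ are disjoint and the balls $B(u_i,10r_i)$ cover $\{L_\varphi>\lambda\}$. By (2.1), $\sum r_i^d\le V(\varphi)/\lambda$.

(b): Let $\{u_i\}$ be a maximal $r$-separated subset of $Q$. The balls $B(u_i,r)$ cover $Q$, and $\operatorname{osc}(\varphi;u,r)\le\operatorname{osc}(\varphi;u_i,2r)$ for $u\in B(u_i,r)$. The balls $B(u_i,4r)$ split into disjoint families whose number depends only on $d$. Apply (2.1) to each family.

(c): $V$ is a supremum of continuous functions of finitely many values of $\varphi$. □

## 3 A packing inequality for definable families

For equal radii, the inequality of this section is a form of Haussler's packing lemma [12]. We need unequal radii, and summing Haussler's bound over the dyadic scales would lose a factor equal to the number of scales. We argue instead by slicing. The idea is related to the estimate of Chazelle and Welzl [3] for balls in hyperplane arrangements, and to Vitushkin's entropy bounds (see [18]).

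**Theorem 3.1.** *Let $y=(y_1,\dots,y_N):\mathbb R^k\times\mathbb R^e\to\mathbb R^N$ be definable. There is a constant $C$, depending only on $y$, with the following property. Let $\gamma:[0,1]\to\mathbb R^k$ be measurable, let $\kappa\ge0$ be integrable, and put $R\doteq\int_0^1\kappa$. Suppose that finitely many points $x_i\in\mathbb R^e$ and radii $0<r_i\le R$ satisfy $|y_\nu(\gamma(t),x_i)|\le\kappa(t)$ a.e., for all $\nu$ and $i$, and*

$$\sum_{\nu=1}^N\int_0^1|y_\nu(\gamma(t),x_i)-y_\nu(\gamma(t),x_j)|\,dt\ \ge\ \max\{r_i,r_j\}\qquad\text{for }i\ne j.\tag{3.1}$$

*Then $\sum_ir_i^{\,e}\le CR^e$.*

We first treat families of continuous functions.

**Lemma 3.2.** *Let $(\sigma_\omega)$ be a definable family of continuous functions from $\mathbb R^e$ to $[0,1]$. Let $(\Gamma_\tau)$ be a definable family of subsets of $\mathbb R^e$ of dimension at most $j$. There is a constant $C$ with the following property. Given a Borel probability measure $\mathbb P$ on the set of indices $\omega$, put*

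$$\rho(x,x')\doteq\int|\sigma_\omega(x)-\sigma_\omega(x')|\,d\mathbb P(\omega),\qquad U(x,r)\doteq\{x'\in\mathbb R^e:\rho(x,x')<r\}.$$

*If finitely many points $x_i$ lie in the same $\Gamma_\tau$, if $0<r_i\le1$, and if the sets $U(x_i,r_i)$ are pairwise disjoint, then $\sum_ir_i^{\,j}\le C$.*

*Proof.* We argue by induction on $j$, for all families $(\Gamma_\tau)$ at once. For $j=0$ the assertion follows from Theorem 2.1(b).

Let $j\ge1$, and let $C'$ bound the number of components of the sets $\Gamma_\tau$. Discard every index $i$ for which $U(x_i,r_i)$ contains the whole component of $x_i$. By disjointness, at most $C'$ indices are discarded.

The pseudometric $\rho$ is continuous, by dominated convergence. Hence, for each remaining $i$, there is a path in $\Gamma_\tau$ from $x_i$ to a point $x_i'$ such that $\rho(x_i,x_i')=r_i/2$ and $\rho(x_i,\cdot)\le r_i/2$ along the path.

Let $I(\omega,\lambda)$ be the set of remaining indices for which $\lambda$ lies between $\sigma_\omega(x_i)$ and $\sigma_\omega(x_i')$. For $i\in I(\omega,\lambda)$, the $i$-th path meets the slice $\Gamma_\tau\cap\sigma_\omega^{-1}(\lambda)$ at some point $x_i''$, and

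$$U(x_i'',r_i/2)\subseteq U(x_i,r_i).$$

By Theorem 2.1(d), the slices of dimension at most $j-1$ form a definable family. Let $C''$ be its constant, given by the induction hypothesis. For every $\omega$ and all but finitely many $\lambda$ we obtain

$$\sum_{i\in I(\omega,\lambda)}(r_i/2)^{j-1}\le C''.$$

Integrate over $\lambda\in[0,1]$ and with respect to $\mathbb P$. The set $\{(\omega,\lambda):i\in I(\omega,\lambda)\}$ has measure $\rho(x_i,x_i')=r_i/2$. Therefore the sum of $(r_i/2)^j$ over the remaining indices is at most $C''$, and we may take $C=C'+2^jC''$. □

*Proof of Theorem 3.1.* Given $\alpha\in\mathbb R^k$, $\lambda\in\mathbb R$ and $\nu\le N$, define

$$E_0\doteq\{x:y_\nu(\alpha,x)>\lambda\},\qquad E_{q+1}\doteq\overline{E_q}\setminus E_q.$$

By Theorem 2.1(c), $E_{e+1}=\emptyset$. Hence

$$\chi_{E_0}=\sum_{q=0}^e(-1)^q\chi_{\overline{E_q}}.\tag{3.2}$$

For $\omega=(\alpha,\lambda,\nu,q,\eta)$ with $\eta>0$, put

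$$\sigma_\omega(x)\doteq\max\{0,\,1-\operatorname{dist}(x,E_q)/\eta\},$$

with $\sigma_\omega=0$ if $E_q=\emptyset$. This is a definable family of continuous functions that depends only on $y$. Moreover, $\sigma_\omega\to\chi_{\overline{E_q}}$ pointwise as $\eta\downarrow0$.

Take the product of Lebesgue measure on $\{(t,\lambda):|\lambda|\le\kappa(t)\}$ with counting measure in $(\nu,q)$. Its mass is $R'\doteq2N(e+1)R$. Let $\mathbb P_\eta$ be its normalized image under the map

$$(t,\lambda,\nu,q)\mapsto(\gamma(t),\lambda,\nu,q,\eta),$$

and let $\rho_\eta$ be the associated pseudometric. With $\alpha=\gamma(t)$ we have, for a.e. $t$,

$$|y_\nu(\alpha,x_i)-y_\nu(\alpha,x_j)|=\int_{-\kappa(t)}^{\kappa(t)}|\chi_{E_0}(x_i)-\chi_{E_0}(x_j)|\,d\lambda.$$

Together with (3.1) and (3.2), this gives

$$\lim_{\eta\downarrow0}\rho_\eta(x_i,x_j)\ge\max\{r_i,r_j\}/R'.$$

For small $\eta$ the sets $U(x_i,r_i/(4R'))$ are therefore pairwise disjoint. Lemma 3.2, applied with $\Gamma_\tau=\mathbb R^e$, completes the proof. □

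## 4 Solutions of bounded variation via the Hamiltonian

The following theorem is the main result of the paper.

**Theorem 4.1.** *Assume (H1) and (H2). There is a map $\mathbf z:Q\to\mathcal Z$, $u\mapsto z_u$, such that:*

(a) *for every $u\in D$, $z_u$ solves $(P(u))$ and minimizes $h$ over $S(u)$;*

(b) *$V(\mathbf z)\le CM^d$ for the $L^1$ norm, where $C$ depends only on the format.*

The proof needs a single perturbation of the cost that breaks the ties in the Hamiltonian for all multipliers at once. Put $\Theta\doteq\mathbb R^m\times Q''\times\,]0,1]^2$. For $\theta=(p,c,\varepsilon,\delta)\in\Theta$ and $\xi\in\mathbb R^n$, define

$$H(t,\theta,\xi)\doteq\max_{z\in Z(t)}\big\{\langle p,g_0(t,c,z)\rangle-f_0(t,c,z)-\delta h_0(t,z)+\varepsilon\langle\xi,z\rangle\big\},\tag{4.1}$$

and let $A(t,\theta,\xi)$ be the set of maximizers.

The expression in braces is jointly upper semicontinuous, and it is continuous in $(\theta,\xi)$ for fixed $z$. Since $Z(t)$ is compact, $H(t,\cdot,\cdot)$ is continuous, and $A(t,\cdot,\cdot)$ has nonempty values and a closed graph.

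Category arguments of a related kind appear in [6, 15].

**Lemma 4.2.** *There is a measurable $\xi:[0,1]\to\mathbb B$ such that, for every $\theta\in\Theta$, the set $A(t,\theta,\xi(t))$ is a singleton for a.e. $t$.*

*Proof.* Put $\Delta(t,\theta,\xi)\doteq\min\{1,\operatorname{diam}A(t,\theta,\xi)\}$. This function is upper semicontinuous in $(\theta,\xi)$. It is measurable, as are the suprema used below, because all of them are definable in $\gamma(t)$ and the other variables. The set $\varepsilon A(t,\theta,\xi)$ lies in the subdifferential of the convex function $H(t,\theta,\cdot)$. Hence

$$\Delta(t,\theta,\xi)=0\quad\text{for a.e. }\xi\in\mathbb R^n.\tag{4.2}$$

Let $\mathcal X$ be the complete metric space of measurable maps $[0,1]\to\mathbb B$, with the $L^1$ distance. For a compact box $\Theta_0\subseteq\Theta$ and $\eta>0$, set

$$\mathcal O\doteq\Big\{\xi\in\mathcal X:\ \sup_{\theta\in\Theta_0}\int_0^1\Delta(t,\theta,\xi(t))\,dt<\eta\Big\}.$$

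By Baire's theorem it suffices to show that each such set is open and dense. Its complement is closed, by compactness of $\Theta_0$, upper semicontinuity and Fatou's lemma.

To prove density, fix $\xi_0\in\mathcal X$ and $0<\tau<1$. For $\theta\in\Theta_0$ and $r>0$, consider the function

$$(t,v)\mapsto\sup\big\{\Delta(t,\theta',(1-\tau)\xi_0(t)+\tau v):\ \theta'\in\Theta_0,\ |\theta'-\theta|<r\big\}$$

on $[0,1]\times\mathbb B$. By upper semicontinuity and (4.2), its mean value tends to zero as $r\downarrow0$.

Compactness now gives finitely many measurable functions $\Delta_1,\dots,\Delta_J:[0,1]\times\mathbb B\to[0,1]$, each of mean less than $\eta/2$, with the following property. For every $\theta\in\Theta_0$, one of them majorizes $\Delta(t,\theta,(1-\tau)\xi_0(t)+\tau v)$.

Divide $[0,1]$ into $N$ equal intervals, and let $v(\cdot)$ take on them independent constant values, uniformly distributed in $\mathbb B$. Each random variable $\int_0^1\Delta_j(t,v(t))\,dt$ has mean less than $\eta/2$ and variance at most $1/N$. For large $N$, some realization makes all $J$ of them less than $\eta$. Then $(1-\tau)\xi_0+\tau v$ belongs to $\mathcal O$ and lies within $2\tau$ of $\xi_0$. □

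*Proof of Theorem 4.1.* Fix $\xi(\cdot)$ as in Lemma 4.2. By Theorem 2.1(a) there is a definable map $\hat z$, depending only on the format, such that

$$z[\theta](t)\doteq\hat z(\gamma(t),\xi(t),\theta)\in A(t,\theta,\xi(t))\quad\text{a.e.}$$

By Lemma 4.2, the closed graph of $A$ and dominated convergence, the maps $\theta\mapsto z[\theta]$ and $\theta\mapsto g_0(\cdot,c,z[\theta])$ are continuous into $L^1$.

*Step 1: a regularized problem.* Fix $\varepsilon,\delta\in\,]0,1]$ and put

$$G_c(p)\doteq\int_0^1H(t,(p,c,\varepsilon,\delta),\xi(t))\,dt.$$

The function $G_c$ is finite and convex, and $g(c,z[\theta])$ is a continuous selection of its subdifferential. Thus $G_c$ is differentiable, and $\nabla G_c(p)=g(c,z[\theta])$ is continuous in $(p,c)$.

For $u=(a,c)\in Q$, let $p(u)$ be the unique minimizer of

$$G_c(p)+\iota_W^*(p)+\frac\varepsilon2|p|^2-\langle a,p\rangle,$$

and put $z_u^{\varepsilon,\delta}\doteq z[p(u),c,\varepsilon,\delta]$. The optimality condition reads

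$$w(u)\doteq a-g(c,z_u^{\varepsilon,\delta})-\varepsilon p(u)\in W,\qquad p(u)\in N_W(w(u)).\tag{4.3}$$

For $u'=(a',c')$, the monotonicity of $N_W$ and of $\nabla G_{c'}$ gives

$$\varepsilon|p(u)-p(u')|\le|a-a'|+|\nabla G_c(p(u))-\nabla G_{c'}(p(u))|.$$

Hence $p(\cdot)$ is continuous, and so is the map $\mathbf z^{\varepsilon,\delta}:u\mapsto z_u^{\varepsilon,\delta}$.

*Step 2: a definable family with $d$ parameters.* Put $s(u)\doteq a-g(c,z_u^{\varepsilon,\delta})$. By (4.3), $\pi_W(s(u))=w(u)$, so that

$$p(u)=\frac{s(u)-\pi_W(s(u))}{\varepsilon}.\tag{4.4}$$

Fix $(a_0,c_0)\in Q$ and define the continuous map

$$Y(u)\doteq\big(z_u^{\varepsilon,\delta},\ g_0(\cdot,c,z_u^{\varepsilon,\delta}),\ s(u)-a_0,\ c-c_0\big)\in L^1([0,1],\mathbb R^{n+m+d}).$$

Let $\|\cdot\|$ denote the sum of the $L^1$ norms of the coordinates. Every coordinate of $Y(u)$ is bounded by $\kappa+M$, whose integral lies between $M$ and $2M$. By (4.4),

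$$Y(u)(t)=y\big((\gamma(t),\xi(t),\varepsilon,\delta,a_0,c_0),\ (s(u),c)\big).$$

Here $y$ is a definable map that depends only on the format, and $(s(u),c)\in\mathbb R^d$. Since $a=s(u)+g(c,z_u^{\varepsilon,\delta})$, we also have

$$|u-v|\le\|Y(u)-Y(v)\|\qquad\forall u,v\in Q.\tag{4.5}$$

*Step 3: the variation of the regularized solutions.* Let $(u_i,r_i)$ be a family as in (2.1), and put $o_i\doteq\operatorname{osc}(\mathbf z^{\varepsilon,\delta};u_i,r_i)$. Choose $v_i,v_i'\in Q\cap B(u_i,r_i)$ that realize this oscillation.

On the segment from $v_i$ to $v_i'$, the function $\|Y(\cdot)-Y(v_i)\|$ takes each of the values $0,r_i,\dots,\lfloor o_i/r_i\rfloor r_i$. We thus obtain more than $o_i/r_i$ points of $Q\cap B(u_i,r_i)$ whose images under $Y$ are at mutual distance at least $r_i$. Assign the radius $r_i$ to each of them.

By (4.5), points that come from different balls $i$ and $j$ have images at distance at least $r_i+r_j$. Theorem 3.1, with $e=d$, gives

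$$\sum_i\frac{o_i}{r_i}\,r_i^d\le CM^d.$$

Therefore $V(\mathbf z^{\varepsilon,\delta})\le CM^d$, where $C$ depends only on the format.

*Step 4: passage to the limit.* Apply Theorem 3.1 to $\hat z$, with $e=d+2$ and equal radii. It shows that $\{z[\theta]:\theta\in\Theta\}$ is totally bounded in $L^1$. Its closure $\mathcal K$ is thus a compact subset of $\mathcal Z$, and $\mathcal K^Q$ is compact for pointwise convergence.

Let $\mathbf z^\delta$ be a cluster point of $\mathbf z^{\varepsilon,\delta}$ as $\varepsilon\downarrow0$, and let $\mathbf z$ be a cluster point of $\mathbf z^\delta$ as $\delta\downarrow0$. Step 3 and Lemma 2.2(c) yield (b).

To prove (a), let $u\in D$ and $z'\in K(u)$, and put $w'\doteq a-g(c,z')\in W$. By (4.3),

$$\langle p(u),g(c,z')-g(c,z_u^{\varepsilon,\delta})\rangle=\langle p(u),w(u)-w'\rangle+\varepsilon|p(u)|^2\ge\varepsilon|p(u)|^2.$$

Since $z_u^{\varepsilon,\delta}$ attains the maximum in (4.1), it follows that

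$$f(c,z_u^{\varepsilon,\delta})+\delta h(z_u^{\varepsilon,\delta})+\varepsilon|p(u)|^2\le f(c,z')+\delta h(z')+2\varepsilon M.$$

In particular $\varepsilon|p(u)|^2$ stays bounded, so $\varepsilon p(u)\to0$ as $\varepsilon\downarrow0$. From (4.3) and Fatou's lemma we get $z_u^\delta\in K(u)$ and

$$f(c,z_u^\delta)+\delta h(z_u^\delta)\le f(c,z')+\delta h(z')\qquad\forall z'\in K(u).\tag{4.6}$$

The set $K(u)$ is closed, so letting $\delta\downarrow0$ shows that $z_u\in S(u)$.

Finally, if $z'\in S(u)$, then $f(c,z')\le f(c,z_u^\delta)$, and (4.6) gives $h(z_u^\delta)\le h(z')$. By lower semicontinuity, $h(z_u)\le h(z')$. □

## 5 The Lipschitz behaviour of the solution mapping and its differentiability

Let $D_1$ be the set of $u\in D$ for which $S(u)$ is a singleton $\{z_u\}$. For such $u$, put

$$\Lambda(u)\doteq\sup\Big\{\frac{\|z-z_u\|_1}{|v-u|}:\ v\in D\setminus\{u\},\ z\in S(v)\Big\}.$$

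**Theorem 5.1.** *Assume (H1) and (H2), and let $\mathbf z$ be given by Theorem 4.1. The following assertions hold with a constant $C$ that depends only on the format.*

(a) *For all $\lambda>0$,*
$$|\{u\in Q:L_{\mathbf z}(u)>\lambda\}|\le CM^d/\lambda.$$
*In particular (1.3) holds, and $\mathbf z$ is Lipschitz at almost every point. For $0<r\le\frac12\operatorname{diam}Q$, the upper integral of $\operatorname{osc}(\mathbf z;\cdot,r)$ over $Q$ is at most $CM^dr$.*

(b) *The function $u\mapsto\operatorname{diam}S(u)$ extends from $D$ to a nonnegative function on $Q$ of variation at most $CM^d$. The same is true of $u\mapsto\operatorname{dist}(\zeta,S(u))$, for every $\zeta\in L^1([0,1],\mathbb R^n)$.*

(c) *For all $\lambda>0$,*
$$|\{u\in D_1:\Lambda(u)>\lambda\}|\le CM^d/\lambda.$$

*Proof.* (a): Combine Theorem 4.1 with Lemma 2.2.

(b): For the distance, append $\zeta(t)$ to $\gamma(t)$ and take $h_0(t,z)=|z-\zeta(t)|$. The new format does not depend on $\zeta$. The selection given by Theorem 4.1 satisfies $\|z_u-\zeta\|_1=\operatorname{dist}(\zeta,S(u))$ on $D$, which proves the assertion.

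For the diameter, consider the doubled problem with controls $(z^1,z^2)\in\mathcal Z\times\mathcal Z$. Its cost and constraint function are

$$\tfrac12\big(f(c,z^1)+f(c,z^2)\big),\qquad \tfrac12\big(g(c,z^1)+g(c,z^2)\big),$$

and its secondary cost is $-\|z^1-z^2\|_1$. This problem satisfies (H1) and (H2), with $2\kappa$ in place of $\kappa$.

Given $(z^1,z^2)$, apply Lyapunov's theorem to $(f_0,g_0)(\cdot,c,z^1)-(f_0,g_0)(\cdot,c,z^2)$. We obtain a set $A$ such that both functions

$$z^1\chi_A+z^2\chi_{[0,1]\setminus A},\qquad z^2\chi_A+z^1\chi_{[0,1]\setminus A}$$

have the same cost and the same constraint value as the pair. Their distance is $\|z^1-z^2\|_1$.

Consequently the doubled problem has the value $\psi(u)$. Its solution set contains $S(u)\times S(u)$, and each of its solutions satisfies $\|z^1-z^2\|_1\le\operatorname{diam}S(u)$. Let $(z_u^1,z_u^2)$ be the selection that Theorem 4.1 gives for this problem. Then

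$$\phi(u)\doteq\|z_u^1-z_u^2\|_1\tag{5.1}$$

equals $\operatorname{diam}S(u)$ on $D$, and $V(\phi)\le CM^d$.

(c): If $u\in D_1$, then $\phi(u)=0$. For $v\in D$ and $z\in S(v)$ we get

$$\|z-z_u\|_1\le\phi(v)+\|z_v-z_u\|_1\le\big(L_\phi(u)+L_{\mathbf z}(u)\big)|v-u|.$$

The assertion follows from Lemma 2.2(a). □

Differentiability in the $L^1$ norm cannot be expected, since the derivative of $a\mapsto\chi_{[0,a]}$ is a Dirac mass. We therefore regard $L^1([0,1],\mathbb R^n)$ as a subspace of the space of measures $\mathcal M\doteq C([0,1],\mathbb R^n)^*$.

**Corollary 5.2.** *Assume (H1) and (H2). For almost every $u\in Q$ there is a linear map $T_u:\mathbb R^d\to\mathcal M$ with the following properties.*

(a) *The quotient $\big(z_v-z_u-T_u(v-u)\big)/|v-u|$ is bounded in $\mathcal M$ and tends weakly\* to zero as $v\to u$.*

(b) *The map $v\mapsto x_v$, where $x_v(t)\doteq\int_0^tz_v$, is Fréchet differentiable at $u$ with values in $L^q$, for $1\le q<\infty$.*

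(c) *If $u\in D_1$, then $\operatorname{diam}S(v)=o(|v-u|)$ as $v\to u$ in $D$. Thus the expansion in (a) holds along $D$ for every choice of solutions.*

*Proof.* Let $\mathcal C$ be a countable dense $\mathbb Q$-linear subspace of $C([0,1],\mathbb R^n)$. By Theorem 5.1, the functions

$$\Phi_\eta(v)\doteq\int_0^1\langle\eta,z_v\rangle\,dt,\qquad\eta\in\mathcal C,$$

and the function $\phi$ of (5.1) are Lipschitz at almost every point. By Stepanov's theorem [9, 3.1.9], a real function is differentiable at almost every point at which it is Lipschitz. Hence almost every $u$ is an interior point of $Q$ at which all these functions are differentiable and $L_{\mathbf z}(u)<\infty$. Fix such a point.

(a): For $e\in\mathbb R^d$, the map $\eta\mapsto\langle\nabla\Phi_\eta(u),e\rangle$ is $\mathbb Q$-linear and bounded by $L_{\mathbf z}(u)|e|\,\|\eta\|_\infty$. It extends to a measure $T_ue$, which depends linearly on $e$. The quotients have norm at most $2L_{\mathbf z}(u)$ and tend to zero on $\mathcal C$. They therefore tend weakly\* to zero.

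(b): The primitives of the quotients are uniformly bounded, have uniformly bounded variation, and tend to zero as distributions. By Helly's theorem they tend to zero in $L^q$.

(c): Since $\phi\ge0$ and $\phi(u)=0$, we have $\nabla\phi(u)=0$. □

## 6 Problems with slow growth

The boundedness in (H2) is needed only along solutions. We illustrate this for the problem

$$\psi(a)=\inf\Big\{\int_0^1f_0(t,z(t))\,dt:\ z\in\mathcal Z,\ \int_0^1z(t)\,dt=a\Big\},\tag{6.1}$$

in the noncoercive setting where existence was obtained in [5] and [11]. Put

$$H(t,p)\doteq\sup_{z\in Z(t)}\{\langle p,z\rangle-f_0(t,z)\},\qquad \mathcal H\doteq\{p\in\mathbb R^n:H(\cdot,p)\in L^1\}.$$

**Corollary 6.1.** *Assume (H1) for problem (6.1). Suppose that $Z(t)$ is nonempty and closed and that $f_0(t,\cdot)$ is lower semicontinuous, for a.e. $t$. Suppose also that $\psi<+\infty$ on $\mathbb R^n$ and that $\mathcal H$ is nonempty and open. Then, on every cube $Q\subseteq\mathbb R^n$, there is a selection of solutions for which the conclusions of Theorem 5.1 and Corollary 5.2 hold, with some finite $M$.*

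*Proof.* By [11, Theorems 3.2 and 7.1, Proposition 7.4], $\psi$ is finite and convex, and (6.1) has a solution for every $a$. By [11, Theorem 4.1], each solution $z$ and each $p\in\partial\psi(a)$ satisfy

$$H(t,p)=\langle p,z(t)\rangle-f_0(t,z(t))\quad\text{a.e.}\tag{6.2}$$

Hence the compact set $P\doteq\partial\psi(Q)$ lies in the open convex set $\mathcal H$. For small $r>0$, the set $P+r\mathbb B$ lies in a polytope contained in $\mathcal H$.

On this polytope, $H(t,\cdot)$ is bounded above by its values at the vertices. It is bounded below by $\langle\cdot,z_0(t)\rangle-f_0(t,z_0(t))$, where $z_0$ is any fixed solution. Thus $|H(t,\cdot)|\le\eta(t)$ on $P+r\mathbb B$, for some integrable $\eta$.

By (6.2), $z(t)$ is a subgradient of $H(t,\cdot)$ at $p$. Every solution with $a\in Q$ therefore satisfies

$$|z(t)|\le\frac{2\eta(t)}r,\qquad f_0(t,z(t))\le\Big(1+\frac2r\max_{p\in P}|p|\Big)\eta(t)\quad\text{a.e.}$$

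Add these two inequalities to the definition of $Z(t)$, and append their right-hand sides to $\gamma(t)$. The sets $S(a)$, $a\in Q$, do not change. The new problem satisfies (H1). It also satisfies (H2), because $f_0(t,z)\ge\langle p,z\rangle-\eta(t)$ for $p\in P$. □

## 7 Examples and the role of the assumptions

We begin with three applications.

**Example 7.1.** Consider the minimization of $\int_0^1[\langle b(t),x\rangle+\ell(t,z)]\,dt$ subject to

$$\dot x=A(t)x+B(t)z,\qquad x(0)=0,\qquad x(1)=a,\qquad z(t)\in Z.$$

Here $Z$ is nonempty, compact and semialgebraic, and $\ell(t,\cdot)$ is a polynomial of bounded degree. All coefficients are merely integrable. Variation of constants reduces the problem to (1.1), and (H1) and (H2) hold.

Hence some selection of optimal controls is Lipschitz in $L^1$ at almost every reachable target, and weak\* differentiable almost everywhere. Singular arcs and infinitely many switchings are allowed.

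**Example 7.2.** Let $A_1,\dots,A_N\in\mathbb R^m$ be unit vectors, and consider the linear program

$$\min\Big\{\sum_jq_jx_j:\ \sum_jx_jA_j=a,\ 0\le x_j\le b_j\Big\},\qquad R\doteq\sum_jb_j.$$

Divide $[0,1]$ into $N$ equal intervals $I_j$. On $I_j$ put $Z(t)=[0,Nb_j]$, $f_0=q_jz$ and $g_0=zA_j$, and set $x_j=\int_{I_j}z$. The format depends only on $m$.

Theorem 5.1, with $Q=[-R,R]^m$, gives optimal solutions $x(a)$ whose $\ell^1$ Lipschitz modulus at $a$ exceeds $\lambda$ only on a set of measure at most $C(m)R^m/\lambda$. The bound does not depend on $N$, on the costs, or on the minors of the constraint matrix.

**Example 7.3.** Let $\mu$ be a probability measure on $\mathbb R^k$ with finite second moment, and let $\gamma$ have law $\mu$. Let $Z$ be the canonical basis of $\mathbb R^n$, $n\ge2$, and take

$$f_0=\sum_jz_j|\gamma(t)-c_j|^2,\qquad g_0=(z_1,\dots,z_{n-1}),\qquad W=\{0\}.$$

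This is the optimal transport of $\mu$ to the points $c_1,\dots,c_n$ with prescribed masses. The $L^1$ distance between two controls is proportional to the mass that changes destination. Estimate (1.3) holds jointly in the masses and the points, with a constant independent of $\mu$.

The next example shows that the conclusions do not come from quadratic growth, and that their form cannot be improved.

**Example 7.4.** Take $Z(t)=\{0,1\}$ in each case.

(a) *Quadratic growth can fail almost everywhere.* Let $W=\{0\}$, $g_0=z$ and $f_0=\gamma(t)z$, where $\gamma$ is continuous and strictly increasing, with $\gamma'=0$ a.e. Then $S(a)=\{\chi_{[0,a]}\}$. Replacing $[a-\tau,a]$ by $[a,a+\tau]$ gives a feasible control at distance $2\tau$. For almost every $a$, its excess cost is $o(\tau^2)$.

(b) *The rate $1/\lambda$ is optimal.* Let $m=2$, $W=\{0\}$ and $f_0=0$. For $0<\varepsilon<1$, let $g_0=(z,0)$ if $t\le\frac12$ and $g_0=(z,\varepsilon z)$ if $t>\frac12$. The feasible right-hand sides form a parallelogram of area $\varepsilon/4$. Changing $a$ by $(0,\varepsilon\tau)$ forces a change of the control of at least $2|\tau|$. Every selection thus has modulus at least $2/\varepsilon$ in the interior of the parallelogram. The format is fixed and $M$ stays bounded, so $1/\lambda$ cannot be replaced in (1.3) by any function that is $o(1/\lambda)$.

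(c) *The Lipschitz property holds at points, not on neighbourhoods.* Let $W=\mathbb R$, $g_0=0$ and $f_0=(\gamma(t)-c)z$ with $c\in[0,1]$. Suppose that $\gamma$ takes values in $[0,1]$ and that the atoms of its law are dense there. If $c$ is not an atom, the solution is $\chi_{\{\gamma<c\}}$. No selection is continuous on a nonempty open set.

Finally, we show that regularity in $z$ cannot take the place of (H1).

**Theorem 7.5.** *Let $\varpi:\,]0,\infty[\,\to\,]0,\infty[$ be nondecreasing, with $\varpi(0+)=0$. Take $m=n=2$, $l=0$, $W=\{0\}$, $g_0(t,z)=z$ and $Z(t)=[-3,3]\times\{0,1\}$. There exist a Borel integrand $f_0$, real analytic in $z$ and satisfying (H2), and a Borel set $E\subseteq\mathbb R^2$ of positive measure with the following property. For every $a\in E$, problem $(P(a))$ has a unique solution $z_a$, and*

$$\limsup_{b\to a,\ S(b)\neq\emptyset}\frac{\operatorname{dist}(z_a,S(b))}{\varpi(|b-a|)}=+\infty.$$

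*Proof. Step 1: the integrand.* Put $\delta_j\doteq2^{-j-3}$ for $j\ge1$. Choose increasing positive integer multiples $N_j$ of $\pi$ such that

$$\varpi(6/N_j)\le4^{-j},\qquad \pi N_i/N_j\le\delta_i/2\quad\text{for }i<j.$$

Then choose $0<\varepsilon_j\le e^{-N_j^2}$ decreasing so rapidly that

$$\sum_j\varepsilon_jN_j^2\le\frac12,\qquad \sum_{i>j}\varepsilon_i<\frac{\varepsilon_j\delta_j}2,\qquad \sum_{i\ge j}\varepsilon_iN_i\le\frac1{N_j}.\tag{7.1}$$

Let $\varrho_j(t)=\pm1$ according to the $j$-th binary digit of $t$, and set

$$q(t,x)\doteq\sum_j\varepsilon_j\varrho_j(t)\sin(N_jx).$$

This function is entire in $x$, and $|q_x|,|q_{xx}|\le\frac12$ on $\mathbb R$. Let $F(t,\cdot)$ be the convex conjugate of $x\mapsto x^2/2-q(t,x)$. It is real analytic by the implicit function theorem. Define

$$f_0(t,z)\doteq(1-z_2)\frac{z_1^2}2+z_2F(t,z_1).$$

*Step 2: the solutions.* Let $p=(x,p_2)$ with $x\in[0,2]$, and maximize $\langle p,z\rangle-f_0(t,z)$ over $Z(t)$. For $z_2=0$ the only maximizer is $z_1=x$, with value $x^2/2$. For $z_2=1$ it is $z_1=x-q_x(t,x)$, with value $x^2/2-q(t,x)+p_2$.

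Given $y\in\,]0,1[$, call $A\subseteq[0,1]$ a *lower set for $(x,y)$* if $|A|=y$ and, for some $p_2$, we have $q(\cdot,x)\le p_2$ a.e. on $A$ and $q(\cdot,x)\ge p_2$ a.e. outside $A$. Lower sets exist. For each of them, the control

$$z=\big(x-\chi_Aq_x(\cdot,x),\ \chi_A\big)\tag{7.2}$$

maximizes the Hamiltonian pointwise. It therefore solves $(P(a))$ for

$$a=\Big(x-\int_Aq_x(t,x)\,dt,\ y\Big).\tag{7.3}$$

Any other solution of this problem must maximize the same Hamiltonian a.e. Hence it has the form (7.2), with some lower set for $(x,y)$.

*Step 3: the set $E$.* The compact set

$$X\doteq\{x\in[0,1]:|\sin(N_jx)|\ge\delta_j\ \text{for all }j\}$$

has measure at least $1-\sum\delta_j=7/8$. The second inequality in (7.1) gives the following ordering rule.

(∗) If the binary digits of $t$ and $t'$ first differ in position $i$, and $|\sin(N_ix)|\ge\delta_i/2$, then $q(t,x)-q(t',x)$ is nonzero and has the sign of $\varrho_i(t)\sin(N_ix)$.

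For $x\in X$, the lower set is therefore unique up to a null set, and it depends continuously in measure on $(x,y)$. Thus (7.3) defines a continuous map $a(x,y)$ on $X\times\,]0,1[$, and each problem $(P(a(x,y)))$ has a unique solution. Put

$$E\doteq\{a(x,y):\ x\in X,\ y\in\,]0,1[\text{ is not a dyadic rational}\}.$$

This is a Borel set, being a $\sigma$-compact set with countably many lines removed.

The first coordinate $a_1(x,y)$ is a subgradient at $x$ of the function

$$x\mapsto\sup_{|A|=y}\Big\{\frac{x^2}2-\int_Aq(t,x)\,dt\Big\},$$

which is strongly convex with modulus $\frac12$. Hence $|a_1(x,y)-a_1(\tilde x,y)|\ge|x-\tilde x|/2$ for $x,\tilde x\in X$. By Fubini's theorem, $|E|\ge|X|/2>0$.

*Step 4: instability.* Let $a=a(x,y)\in E$, with lower set $A$. Since $y$ is not dyadic, the fractional part $\tau$ of $2^{j-1}y$ lies in $[\frac14,\frac34]$ for infinitely many $j$. Fix such a $j$ and put $x'\doteq x+\pi/N_j$.

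For $i<j$, the number $\sin(N_ix')$ has the sign of $\sin(N_ix)$ and modulus at least $\delta_i/2$. On the other hand, $\sin(N_jx')=-\sin(N_jx)$.

By (∗), the functions $q(\cdot,x)$ and $q(\cdot,x')$ order the dyadic intervals of length $2^{1-j}$ in the same way. Thus every lower set $A'$ for $(x',y)$ agrees with $A$ outside one such interval $I$, and both sets fill the fraction $\tau$ of $I$. They fill the two halves of $I$ in opposite orders. Consequently

$$|A\,\triangle\,A'|=2\min\{\tau,1-\tau\}\,|I|\ge2^{-j}.$$

Fix one such $A'$, and let $b$ be given by (7.3) with $x'$ and $A'$. By Step 2, $S(b)\neq\emptyset$ and $\operatorname{dist}(z_a,S(b))\ge2^{-j}$.

The terms of $q_x(\cdot,x)$ with $i<j$ are constant on $I$, so they have equal integrals over $A$ and $A'$. Using (7.1), we obtain

$$|b-a|\le\frac32|x'-x|+\sum_{i\ge j}\varepsilon_iN_i\le\frac6{N_j}.$$

The quotient in the statement is therefore at least $2^j$, for infinitely many $j$. □

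**Remark 7.6.** At parameters with several solutions, Theorem 5.1 controls a selection, the diameter of $S(u)$, and the distance from $S(u)$ to any fixed control. We have not proved that $S$ is Lipschitz for the Hausdorff distance at almost every such parameter, and we leave this question open.
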